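# Limits of the spectral bound for distance graphs of norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral bound estimates the measurable chromatic number of a normed space by the Fourier transform of a measure on its unit sphere. It is exponential in the dimension $n$ for the Euclidean ball and sharp for the cube. We show that it can be subexponential. For all sufficiently large $n$, we construct a norm for which no signed measure gives more than $\exp(O(n^{2/3}\log^{1/3}n))$, and a polytope norm for which no nonnegative measure gives more than $\exp(25\sqrt{n\log n})$. For both norms, we prove that the measurable chromatic number is at least $e^{n/12800}$. Among polytopes that tile by translation, nonnegative measures reach the conjectured value $2^n$ only for parallelepipeds. For the regular hexagon, their best bound is exactly $25/7$.

## Contents

1. Introduction
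2. Spectral bounds for distance graphs
3. Positive definite functions on random convex bodies
4. The measurable chromatic number
5. Spectral bounds for parallelohedra
6. Conclusion

## 1 Introduction

The spectral bound of Hoffman [Hof70] and Lovász [Lov79] was extended to infinite graphs in [BDdOFV14]. For a distance graph, it turns a measure $\nu$ on the unit sphere into the lower bound $1-\sup\hat\nu/\inf\hat\nu$ for the measurable chromatic number.

The simplest instance is the real line. The measure with mass $1/2$ at $\pm1$ has Fourier transform $\cos(u)$ and proves that two colors are needed. A product construction gives the sharp value $2^n$ for the cube. For the Euclidean ball, the bound is $(1.165\ldots+o(1))^n$, see [dOFV10, BPT15].

Hubert, Metzlaff, Moustrou and Riener [HMMR22] applied the bound to polytope norms. They optimize over nonnegative measures on Weyl group orbits by means of generalized Chebyshev polynomials. For Voronoï cells, the expected answer is $2^n$ by a conjecture of Bachoc and Robins [BBMP19]. Their computed values stay below it in several cases, and they leave open whether the choice of points or the method is at fault. Behind this lies the question of how much the spectral bound can prove for a general norm.

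The chromatic number is exponential for permutation invariant norms [FW81], and at least $(2+o(1))^n$ in the Euclidean case [Dav26]. For a typical norm in the sense of Baire, it is at most $2n$ [ABD26], but the colorings are not required to be measurable. One could therefore hope that the spectral bound gives an exponential bound for measurable colorings of every norm.

In the present article, we show that it does not. In high dimension, there are norms whose spectral bound is subexponential, even with signed measures, while their measurable chromatic number is exponential. Large gaps between semi-definite bounds and chromatic numbers are known for finite graphs [KMS98], and a limitation of two-point bounds in Euclidean three-space is given in [Won26]. We are not aware of an earlier norm with a subexponential spectral bound. We also settle the question of [HMMR22]: with nonnegative measures, the value $2^n$ is out of reach for every tiling polytope other than a parallelepiped.

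The results are stated in Section 2. Section 3 constructs the norms from random polytopes, in the tradition of Gluskin [Glu81]. Section 4 bounds their chromatic number by coupling two Föllmer processes [Föl85, Leh13]. Section 5 treats tilings and is independent of Sections 3 and 4.

## 2 Spectral bounds for distance graphs

Denote by $\langle\cdot,\cdot\rangle$ the Euclidean scalar product and by $|\cdot|$ its norm. All convex bodies are centrally symmetric about $0$.

### 2.1 Framework

For a convex body $K\subseteq\mathbb R^n$, a set $A\subseteq\mathbb R^n$ is **independent** if $x-y\notin\partial K$ for all $x,y\in A$. The **independence ratio** $\bar\alpha(K)$ is the supremum of the upper densities of measurable independent sets. The **measurable chromatic number** $\chi_m(K)$ is the least number of such sets that cover $\mathbb R^n$. We have $\chi_m(K)\ge1/\bar\alpha(K)$.

Let $\nu\neq0$ be a finite, centrally symmetric, signed Borel measure on $\partial K$ and set
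$$\hat\nu(u):=\int e^{-i\langle u,z\rangle}\,d\nu(z).$$
Since $0\notin\partial K$, the real function $\hat\nu$ changes sign. By [BDdOFV14],
$$\chi_m(K)\ \ge\ 1-\frac{\sup\hat\nu}{\inf\hat\nu}.\tag{2.1}$$

**Definition 2.1.** The **spectral bound** $\vartheta(K)$ is the supremum of the right hand side of (2.1) over all such $\nu$. The supremum over nonnegative $\nu$ is denoted by $\vartheta^+(K)$.

Thus $\vartheta^+(K)\le\vartheta(K)\le\chi_m(K)$. For a Voronoï cell $K$, the values computed in [HMMR22] are lower bounds for $\vartheta^+(K)$.

### 2.2 Certificates

By a positive definite function, we mean the Fourier transform of a finite, nonnegative, centrally symmetric measure. Such functions are closed under sums, products and composition with linear maps. The following is weak duality.

**Lemma 2.2.** *Let $g$ be positive definite, $c>0$ and $f:=c+g$.*

1. *If $f\le0$ on $\partial K$, then $\vartheta^+(K)\le f(0)/c$.*
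2. *If $f=0$ on $\partial K$, then $\vartheta(K)\le f(0)/c$.*

*Proof.* For $u\in\mathbb R^n$, the function $g(z)\cos\langle u,z\rangle$ is positive definite. Hence,
$$\int f(z)\cos\langle u,z\rangle\,d\nu(z)\ \ge\ c\,\hat\nu(u)+g(0)\inf\hat\nu .$$
In the second case, the left hand side vanishes for all $u$. In the first case, it is nonpositive for $u=0$, where $\hat\nu$ is maximal. In both cases, $-\sup\hat\nu/\inf\hat\nu\le g(0)/c$. □

### 2.3 Main results

**Theorem 2.3.** *There is an absolute constant $C$, such that the following statements hold for all sufficiently large $n$.*

1. *There is a polytope $P\subseteq\mathbb R^n$ with*
$$\vartheta^+(P)\le\exp\big(25\sqrt{n\log n}\big)\quad\text{and}\quad\bar\alpha(P)\le e^{-n/12800}.$$
2. *There is a convex body $K\subseteq\mathbb R^n$, whose boundary is $C^2$ with positive curvature, with*
$$\vartheta(K)\le\exp\big(C\,n^{2/3}\log^{1/3}n\big)\quad\text{and}\quad\bar\alpha(K)\le e^{-n/12800}.$$

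*In particular, $\chi_m(P)$ and $\chi_m(K)$ are at least $e^{n/12800}$.*

A **parallelohedron** is a convex body that tiles $\mathbb R^n$ by translation. It satisfies $\chi_m\le2^n$ [BBMP19].

**Theorem 2.4.** *For a parallelohedron $P\subseteq\mathbb R^n$, we have $\vartheta^+(P)=2^n$ if and only if $P$ is a parallelepiped.*

## 3 Positive definite functions on random convex bodies

In this section and the next, $n$ is sufficiently large and $N$ is an integer, such that $d:=\log N$ satisfies $n^{1/4}\le d\le n^{3/4}$. In particular, $N$ exceeds every fixed power of $n$. Set
$$h^2:=200\,d,\qquad w:=N^{-3},\qquad R:=60\sqrt n .$$

### 3.1 Random polytopes

Let $v,v_1,\dots,v_N$ be independent centered Gaussian vectors with covariance $(h^2/n)I_n$. Define
$$\ell_j(z):=\frac{\langle z,v_j\rangle}{|v_j|^2}\qquad\text{and}\qquad P:=\{z\in\mathbb R^n\mid\forall j:\ |\ell_j(z)|\le1\}.$$

**Lemma 3.1.** *With probability tending to $1$, the following statements hold.*

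1. *We have $h^2/2\le|v_j|^2\le2h^2$ and $|\ell_i(v_j)|\le1/4$ for $i\ne j$.*
2. *For every symmetric matrix $H$, the proportion of $j$ with $\langle v_j,Hv_j\rangle\ge1$ differs from $\Pr(\langle v,Hv\rangle\ge1)$ by at most $N^{-1/3}$.*
3. *For $|u|\le N$, we have $\big|\frac1N\sum_j\cos\langle u,v_j\rangle-e^{-h^2|u|^2/2n}\big|\le N^{-1/3}$.*
4. *For $|z|\ge1$, fewer than $2n$ indices $j$ satisfy $|\ell_j(z)|\le w$.*
5. *For $z\in P$, we have $|z|\le R$.*

*Proof.* 1. Each of these at most $N^2$ conditions fails with probability $e^{-\Omega(n)}$.

2. The sets $\{v\mid\langle v,Hv\rangle\ge1\}$ are preimages of half-spaces under $v\mapsto vv^t$. Their VC dimension is therefore at most $n^2+1$. By the Vapnik–Chervonenkis inequality [DGL96, Theorem 12.5], the failure probability is at most $8(N+1)^{n^2+1}\exp(-N^{1/3}/32)$.

3. The exponential is the mean of $\cos\langle u,v\rangle$. Apply Hoeffding's inequality with deviation $N^{-1/3}/2$ on a $1/N$-net with at most $(3N^2)^n$ points. By 1., the difference is $3h$-Lipschitz in $u$, so the estimate extends to the ball.

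4. Fix a $w$-net of the unit sphere with at most $(3/w)^n$ points. If 1. holds and 4. fails, then some net point $y$ satisfies $|\langle y,v_j\rangle|\le3h^2w$ for $2n$ indices. This has probability at most
$$(3/w)^n\,N^{2n}\,(3hw\sqrt n)^{2n}=(27h^2n/N)^n .$$

5. For a unit vector $y$, the event $|\langle y,v\rangle|\ge h\sqrt d/(2\sqrt n)$ has probability at least $e^{-d/6}>N^{-1/3}$. By 2., some $v_j$ satisfies this inequality, and then $|\ell_j(y)|\ge1/R$ by 1. □

From now on, we fix vectors $v_j$ with these five properties.

### 3.2 Nonnegative measures

A positive definite function with a negative peak on a facet has a positive peak on the parallel hyperplane through $0$. We damp both peaks by a Gaussian along the facet. At a given distance from $0$, the negative peak is then much larger than the positive one, and few positive peaks meet at any boundary point.

Let $p$ be the fourfold convolution of the indicator function of $[-w/4,w/4]$, normalized by $p(0)=1$. This cubic spline is positive definite, of class $C^2$ and supported in $[-w,w]$. It satisfies $0\le p\le1$, $|p'|\le2/w$, $|p''|\le12/w^2$ and
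$$p(t)=2(1-|t|/w)^3\quad\text{for}\quad w/2\le|t|\le w .$$
Set $\rho:=n^{-3}$, $b:=8\log n/h^2$ and $\beta_j:=b|v_j|^2$. Then $4\log n\le\beta_j\le16\log n$ and $bR^2=144\,n\log n/d$. Define
$$q_j(t):=8\,e^{2\beta_j(|t|-1)}\,p(|t|-1),\qquad X:=\sum_jp\circ\ell_j,\qquad Y:=\sum_jq_j\circ\ell_j .$$

**Lemma 3.2.** *The functions $X$ and $G(z):=e^{-b|z|^2}(\rho X(z)-Y(z))$ are positive definite.*

*Proof.* This is clear for $X$. The $j$-th summand of $G$ is the product of a Gaussian on $v_j^\perp$ and of the function
$$e^{-\beta_jt^2}\big(\rho\,p(t)-q_j(t)\big)=\rho\,p_j(t)-8e^{-\beta_j}\big(p_j(t-1)+p_j(t+1)\big)$$
of $t=\ell_j(z)$, where $p_j(t):=e^{-\beta_jt^2}p(t)$ is positive definite. The Fourier transform of this function is $\hat p_j(\tau)(\rho-16e^{-\beta_j}\cos\tau)\ge0$. □

**Proposition 3.3.** *We have $\vartheta^+(P)\le1+\exp(d+144\,n\log n/d)$.*

*Proof.* For $z\in\partial P$, we have $1\le|z|\le R$. Thus $X(z)\le2n$ by Lemma 3.1, whereas $Y(z)\ge8$. Hence, $G\le-e^{-bR^2}$ on $\partial P$. Since $G(0)=\rho N\le N$, the statement follows from Lemma 2.2 with $c=e^{-bR^2}$. □

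### 3.3 Signed measures

For signed measures, the certificate has to vanish on the boundary. We need a positive definite function whose zero set bounds a *convex* body. The sharp peaks of $X$ destroy convexity, so we cancel their effect to high order. The truncation is in the spirit of approximate inclusion–exclusion [LN90].

Set $k:=\lceil10d/\log n\rceil+2$ and $c:=N^{-10}e^{-4bR^2}$. Define
$$y(z):=k\rho X(z),\qquad E(y):=\sum_{m<k}\frac{y^m}{m!},\qquad r(z):=\rho\Big(\frac n{2b}-|z|^2\Big),\qquad s(z):=\frac{y^k/k!+c\,e^{b|z|^2}}{E(y)},$$
where $y$ stands for $y(z)$ in the last formula.

**Lemma 3.4.** *The function*
$$f:=e^{-b|z|^2}\,E(y)\,(1+r+s-Y)$$
*has the form $c+g$ with $g$ positive definite and $g(0)\le N^{k+1}$.*

*Proof.* Comparing coefficients gives
$$(1-y/k)\,E(y)+\frac{y^k}{k!}=\sum_{m<k}\Big(1-\frac mk\Big)\frac{y^m}{m!}.$$
Since $y/k=\rho X$, we obtain
$$f-c=e^{-b|z|^2}\sum_{m<k}\Big(1-\frac mk\Big)\frac{y^m}{m!}\;+\;G\,E(y)\;+\;r\,e^{-b|z|^2}E(y).$$
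The Fourier transform of $r\,e^{-b|z|^2}$ is a positive multiple of $|u|^2e^{-|u|^2/4b}$. By Lemma 3.2, all three terms are positive definite. Finally, $y(0)\le N$, $Y(0)=0$ and $r(0)\le1$ give $g(0)\le(2k+1)N^k\le N^{k+1}$. □

Let $\zeta:\mathbb R^n\to[0,1]$ be smooth and radial, equal to $1$ for $2\le|z|\le R$ and supported in $1\le|z|\le2R$. We choose its first two derivatives to be bounded by an absolute constant.

**Lemma 3.5.** *The function $\zeta s$, its gradient and its Hessian are bounded in norm by $N^{-3}$.*

*Proof.* Let $1\le|z|\le2R$. By Lemma 3.1, fewer than $2n$ summands contribute to $X$ and its derivatives at $z$. Hence,
$$0\le y\le2k/n^2,\qquad|\nabla y|\le n^{O(1)}N^3,\qquad\|\nabla^2y\|\le n^{O(1)}N^6 .$$
For $k-2\le m\le k$, we have $y^m/m!\le(ey/m)^m\le n^{-m}\le N^{-10}$. Moreover, $c\,e^{b|z|^2}$ and its first two derivatives are at most $n^{O(1)}N^{-10}$. Since $E\ge1$ and $0\le E',E''\le E$, the function $1/E$ and its first two derivatives in $y$ are at most $3$ in absolute value. The product and chain rules give the bound $n^{O(1)}N^{-4}\le N^{-3}$. □

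The next definition records what Section 4 needs from the body.

**Definition 3.6.** A convex body $K$ is **admissible** if, for every $j$, there is a $C^2$ function $\theta_j:\mathbb R^n\to[1-w,1]$ with the following properties.

1. $\theta_j$ is constant outside of a compact set and $|\nabla\theta_j|\le1/n$.
2. If $z\in v_j+\frac12P$ and $\ell_j(z)=\theta_j(z)$, then $z\in\partial K$.

For $z\in v_j+\frac12P$ and $i\ne j$, Lemma 3.1 gives $|\ell_i(z)|\le3/4$. Hence, $P$ itself is admissible with $\theta_j=1$.

**Proposition 3.7.** *There is an admissible convex body $K$, whose boundary is $C^2$ with positive curvature, such that*
$$\vartheta(K)\le\exp\Big(O\Big(\frac{d^2}{\log n}+\frac{n\log n}{d}\Big)\Big).$$

*Proof.* Set $P':=(1-w/2)P$ and $\Psi:=Y-1-r-\zeta s$. The even function $q_j$ vanishes on $[0,1-w]$. On $[1-w,1-w/2]$, it is a product of nonnegative, increasing, convex functions. Thus $Y$ is convex on $P'$, and Lemma 3.5 gives
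$$\nabla^2\Psi\succeq(2\rho-N^{-3})I_n\succ0\quad\text{on }P'.$$
We have $|r|\le1/n$ for $|z|\le2R$. Therefore, $\Psi<0$ on $(1-w)P$, where $Y=0$. On $\partial P'$, we have $\Psi>0$, because $q_j(1-w/2)=2e^{-\beta_jw}\ge3/2$.

It follows that
$$K:=\{z\in P'\mid\Psi(z)\le0\}$$
is a convex body with boundary $\{z\in P'\mid\Psi(z)=0\}$, which is $C^2$ with positive curvature. On $\partial K$, we have $2\le|z|\le R$. Hence, $\zeta=1$ and $f=0$ there. Lemmas 2.2 and 3.4 yield $\vartheta(K)\le1+N^{k+11}e^{4bR^2}$, which is the claimed bound.

For admissibility, set $\theta_j:=q_j^{-1}(1+\zeta(r+s))$, where $q_j$ is restricted to $[1-w,1-w/2]$. By convexity, $q_j'\ge1/w$ wherever $q_j\ge1/2$ on this interval. Thus $|\nabla\theta_j|\le w$. If $z\in v_j+\frac12P$ and $\ell_j(z)=\theta_j(z)$, then $z\in P'$, $\zeta(z)=1$ and $Y(z)=q_j(\ell_j(z))$. Hence, $\Psi(z)=0$. □

**Remark 3.8.** The linear programming bound for $\bar\alpha$ can be strengthened by requiring the autocorrelation function to be nonnegative. This does not remove the obstruction. The function $f^2$ is nonnegative, vanishes on $\partial K$ and is the sum of $c^2$ and a positive definite function. Its ratio $f(0)^2/c^2$ only doubles the exponent in Proposition 3.7.

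## 4 The measurable chromatic number

We keep the notation of Section 3 and set $L:=n/12800$.

**Proposition 4.1.** *Every admissible convex body $K$ satisfies $\bar\alpha(K)\le e^{-L}$.*

Assume the contrary. We cut a large cube out of a dense independent set and repeat it with gaps wider than $K$. This gives a periodic independent Borel set $A$ of density $\delta\ge e^{-L}$. Integrals of periodic functions are taken over the period torus with total mass $1$.

We shall steer two random paths into $A$ while keeping their difference on the graph $\ell_j=\theta_j$, for a suitable $j$.

### 4.1 The Föllmer process

Let $B$ be a standard Brownian motion in $\mathbb R^n$ and $F:=1_A/\delta$. For $0\le t<1$, define
$$F_t(x):=\mathbb E\,F(x+B_{1-t})\qquad\text{and}\qquad\xi_t:=\nabla\log F_t .$$
The function $F_t$ is smooth and periodic with $0<F_t\le e^L$ and $\int F_t=1$.

Let $\mathbb P_a$ be the law on paths $\omega$ with density $F(\omega_1)/F_0(a)$ with respect to Brownian motion started at $a$. It is the law of the unique solution of
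$$d\omega_t=dB_t+\xi_t(\omega_t)\,dt,\qquad\omega_0=a,\tag{4.1}$$
see [Föl85, Leh13], and $\omega_1\in A$ almost surely.

Set $\mathbb P:=\int\mathbb P_a\,F_0(a)\,da$. This is Brownian motion with uniform starting point, weighted by $F(\omega_1)$. Hence, under $\mathbb P$, the point $\omega_t$ has density $F_t$ on the torus and $\omega_1-\omega_0$ is a standard Gaussian vector. Define
$$I(\omega):=\int_0^1|\xi_t(\omega_t)|^2dt\qquad\text{and}\qquad I_j(\omega):=\int_0^1\langle v_j,\xi_t(\omega_t)\rangle^2dt .$$

**Lemma 4.2.** *We have $\mathbb P(I\ge8L)\le e^{-L/2}$ and $\int|\nabla\sqrt{F_0}|^2\le L$.*

*Proof.* By Itô's formula, $d\log F_t(\omega_t)=\langle\xi_t,dB_t\rangle+\frac12|\xi_t|^2dt$. Thus
$$F_t(\omega_t)^{-1/2}\exp\Big(\frac18\int_0^t|\xi_\tau(\omega_\tau)|^2d\tau\Big)$$
is a positive local martingale under $\mathbb P_a$. With $F_t\le e^L$, we obtain
$$\mathbb E\,e^{I/8}\le e^{L/2}\int\sqrt{F_0}\le e^{L/2}.$$
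Markov's inequality gives the first statement, and Jensen's inequality gives $\mathbb E\,I\le4L$.

Since $F_0$ is an average of translates of $F_t$, the Cauchy–Schwarz inequality yields
$$4\int|\nabla\sqrt{F_0}|^2\le\int\frac{|\nabla F_t|^2}{F_t}=\mathbb E\,|\xi_t(\omega_t)|^2 .$$
Integration over $t$ gives the second statement. □

### 4.2 Good starting points

Set $D:=h^2d/400$. Let $\mathcal E_j$ be the event that at least one of
$$I\ge8L,\qquad I_j\ge D,\qquad\omega_1-\omega_0\notin\tfrac15P,\qquad\omega_1\notin A$$
holds. Define the periodic set $U_j:=\{a\mid\mathbb P_a(\mathcal E_j)\le N^{-1/10}\}$.

**Lemma 4.3.** *We have $\frac1N\sum_j\int_{U_j^c}F_0\le N^{-1/5}$.*

*Proof.* Fix a path with $I<8L=n/1600$ and set $H:=\int_0^1\xi_t\xi_t^t\,dt$, so that $I_j=\langle v_j,Hv_j\rangle$. The variable $\langle v,Hv\rangle$ is distributed as $\frac{h^2}{1600}\sum_ia_ig_i^2$, with independent standard Gaussians $g_i$ and with $a_i\ge0$, $\sum_ia_i\le1$. By convexity, $\mathbb E\exp(\frac14\sum_ia_ig_i^2)\le\sqrt2$. Hence,
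$$\Pr(\langle v,Hv\rangle\ge D)\le\sqrt2\,e^{-d}.$$
By Lemma 3.1, the proportion of $j$ with $I_j\ge D$ is at most $\sqrt2/N+N^{-1/3}$.

Since $\omega_1-\omega_0$ is standard Gaussian, it lies outside of $\frac15P$ with probability at most $2Ne^{-h^2/100}=2/N$. Together with Lemma 4.2, we get $\frac1N\sum_j\mathbb P(\mathcal E_j)\le2N^{-1/3}$. The statement follows from Markov's inequality. □

By the intermediate value theorem, there is a point $z_j\in[1-w,1]\,v_j$ with $\ell_j(z_j)=\theta_j(z_j)$.

**Lemma 4.4.** *There exist $j$ and $a\in U_j$, such that $a-z_j\in U_j$.*

*Proof.* Set $\varphi:=\sqrt{F_0}$ and let $c_u$ be the squared modulus of its Fourier coefficient at frequency $u$. Then $\sum c_u=1$ and $\sum c_u|u|^2\le L$. Consider
$$S:=\frac1N\sum_j\int\varphi(a)\,\varphi(a-z_j)\,da=\sum_uc_u\,\frac1N\sum_j\cos\langle u,z_j\rangle .$$
Replacing $z_j$ by $v_j$ changes $S$ by at most $2hw\sqrt L$. The frequencies $|u|>N$ have total weight at most $L/N^2$. By Lemma 3.1 and Jensen's inequality,
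$$S\ \ge\ e^{-h^2L/2n}-2N^{-1/3}\ =\ N^{-1/128}-2N^{-1/3}.$$
If the statement fails, then $a$ or $a-z_j$ lies in $U_j^c$ for all $a$ and $j$. The Cauchy–Schwarz inequality and Lemma 4.3 then give $S\le2N^{-1/10}$, a contradiction. □

### 4.3 The coupling

*Proof of Proposition 4.1.* Take $j$ and $a$ from Lemma 4.4. Set $\Theta:=\ell_j-\theta_j$. Since $\langle\nabla\Theta,v_j\rangle\ge1/2$, the vector field $\eta:=\nabla\Theta/\langle\nabla\Theta,v_j\rangle$ is bounded and Lipschitz.

On a probability space with measure $\mathbb Q$, start at $x_0=a$ and $x_0'=a-z_j$ and solve
$$dx_t=dB_t+(\xi_t(x_t)-\alpha_tv_j)\,dt,\qquad dx'_t=dB_t+(\xi_t(x'_t)-\alpha'_tv_j)\,dt$$
with the same Brownian motion $B$. Let $\tau$ be the first time at which, for one of the two paths, the running integral in $I$ reaches $8L$ or the one in $I_j$ reaches $D$. Set $\tau=1$ if this never happens. For $t<\tau$, we take
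$$\alpha_t:=\langle\eta(x_t-x'_t),\xi_t(x_t)\rangle,\qquad\alpha'_t:=\langle\eta(x_t-x'_t),\xi_t(x'_t)\rangle,$$
and afterwards $\alpha_t=\alpha_t'=0$. Before and after $\tau$, the coefficients are Lipschitz on compact subintervals of $[0,1)$, so the solution exists.

The difference $x_t-x'_t$ has no martingale part. By the choice of $\alpha$ and $\alpha'$, the derivative of $\Theta(x_t-x'_t)$ vanishes before $\tau$. Since $\Theta(z_j)=0$, we have
$$\Theta(x_t-x'_t)=0\quad\text{for }t<\tau.\tag{4.2}$$

Next, we bound the correction. With $\xi=\xi_t(x_t)$, Definition 3.6 and Lemma 3.1 give
$$|\alpha_tv_j|^2\le\frac{16\,\langle v_j,\xi\rangle^2}{h^2}+\frac{16\,h^2|\xi|^2}{n^2}.$$
By the definition of $\tau$, it follows that
$$\int_0^1|\alpha_tv_j|^2dt\le\frac d{25}+\frac{2d}n\le\frac d{20}.$$
Define
$$Z:=\exp\Big(\int_0^1\alpha_t\langle v_j,dB_t\rangle-\frac12\int_0^1|\alpha_tv_j|^2dt\Big).$$
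By Girsanov's theorem, $x$ solves (4.1) under the equivalent measure $Z\mathbb Q$, and so it has law $\mathbb P_a$. In particular, the limit $x_1$ exists almost surely. Moreover, $\mathbb E_{\mathbb Q}Z^{-1}\le e^{d/20}$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(x\in\mathcal E_j)\le\big(\mathbb E_{\mathbb Q}Z^{-1}\big)^{1/2}\,\mathbb P_a(\mathcal E_j)^{1/2}\le N^{-1/40}<\tfrac12 .$$
The same holds for $x'$, because $a-z_j\in U_j$.

Hence, with positive probability, neither path lies in $\mathcal E_j$. In that case, $\tau=1$ and $x_1,x'_1\in A$. Furthermore,
$$x_1-x_1'\in z_j+\tfrac25P\subseteq v_j+\tfrac12P,$$
and $\Theta(x_1-x_1')=0$ by (4.2). Since $K$ is admissible, $x_1-x'_1\in\partial K$. This contradicts the independence of $A$. □

*Proof of Theorem 2.3.* For 1., take $N=\lceil\exp(12\sqrt{n\log n})\rceil$ in Proposition 3.3. For 2., take $N=\lceil\exp(n^{1/3}\log^{2/3}n)\rceil$ in Proposition 3.7. Both bodies are admissible, so Proposition 4.1 applies. □

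## 5 Spectral bounds for parallelohedra

The notation of Sections 3 and 4 is no longer in force. We use the following facts about a parallelohedron $P$, see [McM80].

- $P$ tiles face-to-face by a lattice $\Lambda$.
- Every facet is centrally symmetric about a point $\lambda/2$, where $\lambda\in\Lambda$ is its **facet vector**.
- The projection of $P$ along a ridge, that is, a face of dimension $n-2$, is a parallelogram or a hexagon. The facets over its sides form a **belt**.

In the case of a hexagon, the facet vectors of the belt are $\pm a,\pm b,\pm c$ with $a+b+c=0$.

### 5.1 The equality case

**Lemma 5.1.** *If all belts of $P$ have four facets, then $P$ is a parallelepiped.*

*Proof.* Let $F$ be a facet with facet vector $\lambda$. Projecting along the ridges of $F$ shows that all adjacent facets are parallel to $\lambda$. Hence, $P$ is the prism $F+[-\lambda,0]$, and $\lambda$ is orthogonal to the normals of all facets other than $\pm F$. This holds for every $F$, so the normals are linearly independent up to sign. □

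*Proof of Theorem 2.4.* For parallelepipeds, equality is [HMMR22, Theorem 4.7]. Conversely, assume that $\vartheta^+(P)=2^n$. The map $\nu\mapsto\inf\hat\nu$ is upper semi-continuous on the weakly compact set of symmetric probability measures on $\partial P$. Thus the supremum is attained by some $\nu$, and
$$\mu:=\delta_0+(2^n-1)\,\nu$$
satisfies $\hat\mu\ge0$ and $\hat\mu(0)=2^n$. Set $Q:=P/2$ and let $\mu^\#$ be the sum of all $\Lambda$-translates of $\mu$.

*Step 1: $1_Q*\mu^\#=1$ almost everywhere.* The $\Lambda$-periodization of $1_Q*1_Q$ vanishes on $\partial P$ and equals $\operatorname{Vol}(Q)$ at $0$. Its Fourier coefficients are nonnegative and therefore summable. Integrating it against $\mu$ gives
$$\operatorname{Vol}(Q)=\frac1{\operatorname{Vol}(P)}\sum_{u\in2\pi\Lambda^*}\hat1_Q(u)^2\,\hat\mu(u).$$
The term $u=0$ already equals $\operatorname{Vol}(Q)$, so all other terms vanish. Hence, $1_Q*\mu^\#$ equals its mean, which is $1$.

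Assume now that $P$ is not a parallelepiped. By Lemma 5.1, $Q$ has a ridge $R$ whose belt has six facets. Let $U$ be the linear space parallel to $R$. Define
$$k(s):=\frac{\operatorname{Vol}_{n-2}(R\cap(R+s))}{\operatorname{Vol}_{n-2}(R)}\ \text{ for }s\in U,\qquad k(s):=0\ \text{ otherwise},$$
and $m(\gamma):=\int k(t-\gamma)\,d\mu(t)$. All ridges of the belt are translates of $\pm R$, so they give the same function $k$.

*Step 2: $m=1/2$ at $\pm a/2,\pm b/2,\pm c/2$.* By Fubini's theorem, almost every $x\in R$ has the following property. For $\mu^\#$-almost every $t$, the point $x-t$ lies in no face of $Q$ that is not parallel to $U$. Fix such an $x$ in the relative interior of $R$.

Modulo $U$, the edge directions of the hexagon cut the plane into six consecutive sectors $S_1,\dots,S_6$. Near $x$, almost every translate $Q+t$ is empty, is the whole space, or covers two or three consecutive sectors. By Step 1 and dominated convergence, each sector is covered with total mass $1$.

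Say that $Q$ itself covers $S_1\cup S_2$. It has mass $1$, so the other translates can only cover
$$S_3S_4,\quad S_4S_5,\quad S_5S_6,\quad S_3S_4S_5\quad\text{or}\quad S_4S_5S_6 .$$
Comparing $S_3$ with $S_4$, and $S_6$ with $S_5$, shows that $S_3S_4$ and $S_5S_6$ have mass $1$ and the other types have mass $0$.

Let $Q+a/2$ be the neighbor of $Q$ across the facet between $S_2$ and $S_3$. The translates of type $S_3S_4$ are those with $t\in a/2+x-R$, up to a null set. Averaging over $x\in R$ gives
$$\int k(t-a/2)\,d\mu^\#(t)=1 .$$
If $k(t-a/2)>0$, then $t$ lies in the relative interior of the facet $P\cap(P+a)$, and hence in no other tile. The integral is therefore $m(a/2)+m(-a/2)$. Since $m$ is even, $m(\pm a/2)=1/2$. The same argument applies to $b$ and $c$.

*Step 3: the contradiction.* Let $\Gamma:=\mathbb Z\,a/2+\mathbb Z\,b/2$. We have $m(0)=1$, because $k$ vanishes on $\partial P$. Modulo $U$, the hexagon $P$ tiles the plane by $2\Gamma$, so the only points of $\Gamma$ in it are $0$ and the six edge midpoints. Hence, $m$ vanishes at all other points of $\Gamma$.

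Thicken $R$ by a small disc in $U^\perp$. As the disc shrinks, the normalized autocorrelations of these sets converge boundedly and pointwise to $k$. Their convolutions with $\mu$ are positive definite, since $\hat\mu\ge0$. Thus $m$ is positive definite on $\Gamma$, that is,
$$1+\cos\phi+\cos\psi+\cos(\phi+\psi)\ge0\quad\text{for all }\phi,\psi\in\mathbb R .$$
This fails for $\phi=\psi=2\pi/3$. □

The hexagon and the rhombic dodecahedron satisfy $\chi_m=2^n$ [BBMP19]. For them, no choice of supporting points and nonnegative coefficients makes the bound sharp, not even in the limit.

### 5.2 Example: The hexagon in $\mathbb R^2$

**Proposition 5.2.** *The regular hexagon $P$ satisfies $\vartheta^+(P)=25/7$.*

*Proof.* Let the vertices be $\pm s_1,\pm s_2,\pm s_3$ with $s_1+s_2+s_3=0$. For $u\in\mathbb R^2$, set $\phi_k:=\langle u,s_k\rangle/2$ and $\sigma:=\sum_ke^{i\phi_k}$. Let $g$ be the average of $\cos\langle u,\cdot\rangle$ over the symmetry group of $P$. At the edge point $((1+t)s_1-(1-t)s_2)/2$, it takes the value
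$$G(t)=\frac13\sum_kc_k\cos(t\phi_k),\qquad c_k:=\cos(\phi_i-\phi_j),\quad\{i,j,k\}=\{1,2,3\}.$$
We have $G(0)=(|\sigma|^2-3)/6$ and $G(1)=\operatorname{Re}(\sigma^2-2\bar\sigma)/3$.

The symmetric measure of [HMMR22, Lemma 4.10] has mass $2/3$ on the edge midpoints and $1/3$ on the vertices. Its Fourier transform is $(2(\operatorname{Re}\sigma)^2-2\operatorname{Re}\sigma-3)/9\ge-7/18$. Hence, $\vartheta^+(P)\ge25/7$.

For the converse, set $\sigma=1/2+i\sqrt{5/12}$ and let $e^{i\phi_k}$ be the roots of $x^3-\sigma x^2+\bar\sigma x-1$. The $\phi_k$ are real, because the substitution $T=\tan(\phi/2)$ gives the cubic $3T^3+\sqrt{5/3}\,T^2-5T+\sqrt{5/3}$ with three real roots. Up to $10^{-3}$,
$$(\phi_k)=(0.5765,\ 1.4600,\ -2.0365),\qquad(c_k)=(-0.9377,\ -0.8635,\ 0.6345).$$
The $\phi_k$ sum to $0$, so they define a vector $u$, and $G(0)=G(1)=-7/18$.

Expand the second derivative of $3G(\sqrt s)$ as a power series in $s$. The constant term $\frac1{12}\sum_kc_k\phi_k^4$ exceeds $0.56$. On $[0,1]$, the other terms contribute at most
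$$\sum_{m\ge3}\frac{m(m-1)}{(2m)!}\sum_k|c_k|\,\phi_k^{2m}<0.53 .$$
Thus $G(\sqrt s)$ is convex on $[0,1]$, and $g\le-7/18$ on $\partial P$. Lemma 2.2 with $c=7/18$ gives $\vartheta^+(P)\le25/7$. □

## 6 Conclusion

The spectral bound cannot prove that the measurable chromatic number of every $n$-dimensional norm is exponential. It fails on norms for which this number is in fact exponential, and neither signed measures nor nonnegativity of the autocorrelation repairs it. For tilings, nonnegative measures reach $2^n$ only for parallelepipeds. For the regular hexagon, the value $25/7$ found in [HMMR22] is the best that they give.

Several points remain open. We prove no matching lower bound for $\vartheta$ or $\vartheta^+$ over all norms, so the exponents $2/3$ and $1/2$ may not be optimal. The first part of Theorem 2.3, Theorem 2.4 and Proposition 5.2 concern nonnegative measures only. Our lower bound is for measurable colorings of the specific bodies of Section 3, which have no prescribed crystallographic symmetry.

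**Question.** Is there a constant $c>1$, such that $\chi_m(K)\ge c^n$ for every convex body $K\subseteq\mathbb R^n$? Can $\vartheta^+$ be subexponential for the Voronoï cells of a sequence of lattices?
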